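# LOCAL PRECONDITIONERS IN DECENTRALIZED LEARNING: A CONVERSE TO THE CONVERGENCE OF MIRROR DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In random-walk learning, one model travels from client to client, and communication is saved if each client keeps its own preconditioner. We ask which optimizers can be used in this way when the clients share a solution. We consider deterministic optimizers in dimension at least three whose steps are bounded and non-summable, and whose direction settles when the same gradient is supplied repeatedly. The limiting direction must satisfy an angle condition and vary smoothly with the model. Its dependence on the gradient is otherwise arbitrary.

We prove a dichotomy for linearly separable data with one example per client and small learning rates. If the limiting direction is that of mirror descent, for one data-independent mirror map, then every bounded run that keeps visiting all clients reaches zero loss. Otherwise, some data set admits such a run whose loss stays bounded away from zero. For optimizers that see only gradients, the failure is stronger unless the direction is a fixed linear image of the gradient: on some separable data, the loss tends to infinity along every irreducible random walk. This covers local AdaGrad, RMSProp, Adam, Lion, Shampoo and Muon.

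## 1 INTRODUCTION

Random-walk methods train a model without a server by passing it along the edges of a network (Mao et al., 2020; Sun et al., 2022; Even, 2023). With an adaptive optimizer, the auxiliary vectors must travel too, either in full (Sun et al., 2022) or compressed (Triastcyn et al., 2022). The Localized SAM optimizer (Anonymous) sends none of them. Each client builds a preconditioner from its own gradients, and the authors argue that the convergence rate is unaffected.

Local preconditioners are known to bias the solution when clients prefer different models (Chen et al., 2020; Wang et al., 2021). Even a client-dependent scalar step size does this, because it reweights the objective. The interesting case is therefore the one in which a single model fits every client. Reweighting is then harmless, and it is natural to hope that a well-designed local optimizer can adapt to its own data and still converge.

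We settle this question for the optimizers described in Section 3.2. Their main property is a *steady response*: a direction in which the optimizer eventually moves if it keeps receiving the same gradient. We assume no linearity, symmetry, potential function or continuity in the gradient. We show that convergence forces all four.

Our results, for dimension $d\ge3$ and under Assumptions 3.1–3.3, are as follows.

- **A converse to the convergence of mirror descent.** At small learning rates, bounded runs on separable one-example clients succeed under every fair schedule if and only if the steady response is that of mirror descent (Theorem 3.4). The preconditioner may depend on the model, but on the client's example only through a scalar.
- **Divergence along every walk.** If the optimizer sees only gradients and its response is not linear up to a scalar, then at most $d$ separable examples make its loss diverge under every fair schedule, at every small learning rate (Theorem 3.5).
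- **Clients with several examples.** Such a client may reweight its examples, but any steady direction outside the resulting cone can be made to fail (Corollary 3.6).
- **Localized SAM.** It diverges on a separable logistic regression problem with three clients. A scalar accumulator restores convergence for convex losses that vanish on a common ball, if the learning rate and SAM radius are small (Section 4.1).

## 2 RELATED WORKS

We consider $n$ clients that minimize

$$\mathcal L(w)=\frac1n\sum_{i=1}^n\ell_i(w). \tag{1}$$

At hop $t$, client $i_t$ updates the model and forwards it. The schedule $(i_t)$ is *fair* if each client occurs infinitely often. An irreducible random walk is fair almost surely. General fair schedules also describe networks that change over time.

**Failures of adaptive methods.** Chen et al. (2020) and Wang et al. (2021) show that local adaptive updates can diverge or converge to the wrong point on heterogeneous clients. Liu et al. (2026) and Liu (2026) study the disagreement between local preconditioners and reduce it by sharing information. Karimireddy et al. (2019) show that signSGD can fail even with a common minimizer. These works treat particular optimizers or give sufficient conditions. To our knowledge, no earlier result characterizes the optimizers that succeed.

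**Mirror descent.** The positive half of Theorem 3.4 is the classical argument of Novikoff (1962), Bregman (1967) and Grove et al. (2001); see also Bauschke et al. (2003). Our contribution is the converse. Srebro et al. (2011) show that some mirror map attains nearly optimal regret, which does not exclude other methods. Csiszár (1991) derives Bregman projections from axioms on how solutions are selected. Gunasekar et al. (2021) and Li et al. (2022) study when a flow that is already linear in the gradient is a mirror flow. None of these derives the structure from convergence.

**Tools.** Lemma A.2 ends with the net construction of Möbius (1827), which underlies the fundamental theorem of projective geometry. Lemma A.4 is a form of the integrability principle of Carathéodory (1909), also used in consumer theory (Hurwicz & Richter, 1979). The exterior calculus that follows it is of a kind familiar from the study of linear families of foliations. We prove the versions that we need.

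## 3 OPTIMIZERS WITH LOCAL STATE

### 3.1 Setting

Models lie in a nonempty open convex set $\Omega\subseteq\mathbb R^d$. We write $\mathbb S$ for the unit sphere, and $x\propto y$ if $x$ is a positive multiple of $y$.

A *hinge client* holds one example $(a,b)$ with $a\ne0$. Its loss is

$$\ell(w)=\max\{0,\;b-\langle a,w\rangle\}.$$

A finite family of hinge clients is *separable* if some $p\in\Omega$ satisfies $\langle a_i,p\rangle>b_i$ for all $i$. A visit is *active* if the client's loss is positive, in which case its gradient is $-a$.

Algorithm 1 gives the protocol. The local optimizer is deterministic and may take several steps per visit. As in the perceptron, a client with zero loss does nothing.

**Algorithm 1** Learning with local optimizer state.

```
1: Input: learning rate η, model w_0, schedule (i_t).
2: for t = 0, 1, 2, ... do
3:     if client i_t has zero loss at w_t then
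4:         w_{t+1} = w_t, and the client's state is unchanged
5:     else (this is the client's k-th active visit)
6:         the local optimizer returns a length s_k ≥ 0 and a unit vector y_k
7:         w_{t+1} = w_t + η s_k y_k
8:     send only w_{t+1} to client i_{t+1}
9: end for
```

### 3.2 The Steady Response

In the first two assumptions, fix a hinge client and a compact set $\mathcal C\subset\Omega$. The bounds must hold in every run for as long as the model has stayed in $\mathcal C$. The constants may depend on the client and on $\mathcal C$.

**Assumption 3.1** (Step lengths). There are $\bar s<\infty$ and $\underline s_k\ge0$ with $\sum_k\underline s_k=\infty$ such that $\underline s_k\le s_k\le\bar s$ for all sufficiently small $\eta$.

**Assumption 3.2** (Steady response). The optimizer has a map $u:\Omega\times(\mathbb R^d\setminus\{0\})\to\mathbb S$ with the following property. For every $\varepsilon>0$ there are $k_0$ and $\eta_0>0$ such that $\|y_k-u(w,a)\|\le\varepsilon$ whenever $k>k_0$ and $\eta\le\eta_0$. Here $w$ is the incoming model.

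**Assumption 3.3** (Descent and smoothness). For each $w$, we have $\inf_{a\neq0}\langle u(w,a),a\rangle/\|a\|>0$. For each $a$, the map $u(\cdot,a)$ is $C^2$.

Table 1 lists optimizers that satisfy these assumptions. A SAM perturbation does not alter the response, since it leaves the gradient of an active hinge loss unchanged.

Table 1: Steady responses, without weight decay. For Shampoo and exact Muon, $a$ is a matrix with at least two rows and two columns.

| Optimizer | $u(w,a)\propto$ | Mirror descent? |
|---|---|---|
| Gradient descent, momentum, scalar AdaGrad | $a$ | yes |
| Exponentiated gradient on the positive orthant | $\mathrm{diag}(w)\,a$ | yes |
| Diagonal AdaGrad, Localized SAM, signSGD, Lion | $\mathrm{sign}(a)$ | no |
| RMSProp, Adam | $a/(\lvert a\rvert+\delta)$, entrywise | no |
| Shampoo, Muon | polar factor of $a$ | no |

The last three responses are not of the form $Ma/\|Ma\|$ with $M$ invertible. The sign and the polar factor send different directions to the same direction, and the direction of Adam depends on $\|a\|$.

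### 3.3 Convergence Analysis

**Theorem 3.4.** *Let $d\ge3$. Under Assumptions 3.1–3.3, exactly one of the following holds.*

*(a) There is a $C^2$ function $\psi:\Omega\to\mathbb R$ with $\nabla^2\psi\succ0$ such that*

$$u(w,a)\propto\nabla^2\psi(w)^{-1}a\qquad\text{for all }w\text{ and }a. \tag{2}$$

*(b) There are a separable family, a starting point, a compact set $\mathcal C\subset\Omega$ and $c>0$ with the following property. For every sufficiently small $\eta$, some fair schedule gives $w_t\in\mathcal C$ and $\mathcal L(w_t)\ge c$ for all $t$.*

*In case (a), fix any separable family and any compact $\mathcal C\subset\Omega$. For sufficiently small $\eta$, every fair run that stays in $\mathcal C$ reaches zero loss in finitely many hops. If $\Omega=\mathbb R^d$ and $\psi$ is strongly convex, the same holds for all fair runs from any fixed starting point.*

*In case (b), if $\inf_k\underline s_k>0$ for every client, the schedule can visit all clients in every $B$ consecutive hops, with $B$ independent of $\eta$.*

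The proof, in Appendix A, identifies two obstructions. If the response is nonlinear in the gradient, clients that all agree on a solution can still hold the model near a point with positive loss. If the response is linear but is not of the form (2), they can hold it near a closed curve.

The schedule in (b) is tailored to the optimizer. For most practical methods this is unnecessary. Call an optimizer *gradient-driven* if each of its steps is $\eta$ times a function of the client's own gradients so far. The $k$-th step of a hinge client is then $\eta U_k(a)$ for a fixed sequence $U_k(a)$. We count several local steps as repeated visits. The assumptions give $\sum_k\|U_k(a)\|=\infty$ and a limiting direction $u(a)$.

**Theorem 3.5.** *Let $d\ge3$ and $\Omega=\mathbb R^d$, and let a gradient-driven optimizer satisfy Assumptions 3.1–3.3. Suppose that no invertible matrix $M$ satisfies $u(a)\propto Ma$ for all $a$. Then there is a separable family of at most $d$ hinge clients, with $b_i=1$, such that from $w_0=0$,*

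$$\mathcal L(w_t)\to\infty$$

*for every sufficiently small $\eta$ and every fair schedule.*

The proof allows examples to be duplicated. Divergence therefore occurs almost surely for every irreducible random walk on at least $d$ clients, with any number of local steps.

Hinge clients fix the mirror map, and other clients must then respect it.

**Corollary 3.6.** *Suppose that (2) holds. Consider another client, with any continuous loss $\ell\ge0$ and any deterministic local procedure. Let $\ell(w)>0$, and suppose that in a neighborhood of $w$ this client satisfies Assumptions 3.1 and 3.2 with a continuous response $u_\ell$. If some $p\in\Omega$ with $\ell(p)=0$ has*

$$\langle\nabla^2\psi(w)u_\ell(w),\,p-w\rangle<0, \tag{3}$$

*then the failure in Theorem 3.4(b) occurs for this client together with finitely many hinge clients whose losses vanish near $p$.*

*If $\Omega=\mathbb R^d$ and $\ell$ is a sum of separable hinge losses with vectors $a_1,\dots,a_m$, such a $p$ exists unless $u_\ell(w)\in\nabla^2\psi(w)^{-1}\,\mathrm{cone}\{a_1,\dots,a_m\}$.*

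## 4 EXAMPLES

### 4.1 Localized SAM

A local step of Localized SAM evaluates the gradient $g$ at $w+\rho\nabla\ell_i(w)/\|\nabla\ell_i(w)\|$. It adds $g^2$ to the client's accumulator $v^i$, which starts at zero, and subtracts $\eta g/\sqrt{v^i+\delta}$ from the model. These operations are entrywise. Each visit has $K$ steps, and we skip a step if $\nabla\ell_i(w)=0$.

The next example shows that failure needs neither a small margin nor a nonsmooth loss.

**Proposition 4.1.** *Let $\ell_i(w)=\log(1+e^{-\langle a_i,w\rangle})$, where*

$$a_1=(5,-1,-1),\qquad a_2=(-1,5,-1),\qquad a_3=(-1,-1,5).$$

*Start Localized SAM at $w_0=0$ with any $\eta>0$, $\rho\ge0$, $K\ge1$ and $0<\delta\le1/4$. Under every fair schedule, $\|\nabla\mathcal L(w_t)\|^2\ge1/12$ at all iterates, and $\mathcal L(w_t)\to\infty$.*

These data have normalized margin $1/3$. The losses are smooth and nonnegative, with bounded gradients, so they satisfy the assumptions of Anonymous. Hence Theorem 3.7 and Corollary 3.8 of that paper do not hold as stated.

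A scalar accumulator keeps the same communication cost and has a response of the form (2).

**Proposition 4.2.** *Replace $g^2$ by $\|g\|^2$ in Localized SAM. Suppose that the losses are convex, differentiable and nonnegative on $\mathbb R^d$, and vanish on a common ball of radius $r$. If $\eta+\rho\le r$, then for every $K\ge1$, $\delta>0$ and fair schedule, the model converges to a point of zero loss.*

### 4.2 Other Preconditioners

**Full-matrix AdaGrad.** On hinge clients its response is $a/\|a\|$, so it falls under case (a). Corollary 3.6 nevertheless excludes it.

Let a client hold the rows $a_1,a_2$ of $A=\begin{pmatrix}1&2\\2&5\end{pmatrix}$, padded with zeros, and take one step on each per visit. While both losses are positive, its accumulator after $k$ visits is $kA^2$. Its response is therefore proportional to $A^{-1}(a_1+a_2)=(1,1)$, which lies outside $\mathrm{cone}\{a_1,a_2\}$.

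**A common preconditioner is not enough.** Let all clients use $\mathrm{diag}(1,1,e^{w_1})$ on $\mathbb R^3$. Equation (2) would require $\nabla^2\psi=\mu(w)\,\mathrm{diag}(1,1,e^{-w_1})$ with $\mu>0$. The $j$-th entry of a diagonal Hessian depends only on $w_j$. The first two entries force $\mu$ to be constant, and the third gives a contradiction. So case (b) holds.

**The plane is exceptional.** Let $d=2$ and $\phi(x)=\mathrm{sign}(x)|x|^{1/2}$, and take $u(a)\propto(\phi(a_1),\phi(a_2))$. Put $V(w)=\sum_j|w_j-p_j|^{3/2}$. Then $\langle\nabla V,u(a)\rangle$ has the sign of $\sum_j\phi(a_j(w_j-p_j))$. With two terms, this is the sign of $\langle a,w-p\rangle$. The convergence proof in Appendix A.3 thus applies with this $V$, although the response is nonlinear.

## 5 CONCLUSION

For optimizers satisfying Assumptions 3.1–3.3 in dimension at least three, success of bounded runs on separable data under all fair schedules characterizes the mirror descent response. A client may choose its own step lengths, but the geometry must be common to all clients. For gradient-driven optimizers, a nonlinear response causes divergence along every irreducible random walk on suitable separable data.

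## REFERENCES

Anonymous. Communication-efficient random-walk optimizer for decentralized learning. Manuscript under double-blind review.

H. H. Bauschke, J. M. Borwein, and P. L. Combettes. Bregman monotone optimization algorithms. *SIAM Journal on Control and Optimization*, 2003.

L. M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Computational Mathematics and Mathematical Physics*, 1967.

C. Carathéodory. Untersuchungen über die Grundlagen der Thermodynamik. *Mathematische Annalen*, 1909.

X. Chen, X. Li, and P. Li. Toward communication efficient adaptive gradient method. In *ACM-IMS Foundations of Data Science Conference*, 2020.

I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics*, 1991.

M. Even. Stochastic gradient descent under Markovian sampling schemes. In *ICML*, 2023.

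A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 2001.

S. Gunasekar, B. Woodworth, and N. Srebro. Mirrorless mirror descent: A natural derivation of mirror descent. In *AISTATS*, 2021.

L. Hurwicz and M. K. Richter. Ville axioms and consumer theory. *Econometrica*, 1979.

S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*, 2019.

Z. Li, T. Wang, J. D. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. In *NeurIPS*, 2022.

J. Liu. FedMIX-P: Mixing local and global preconditioners for federated vision and language model training. arXiv:2610.01515, 2026.

J. Liu, F. Shang, H. Liu, J. Liu, W. An, and Y. Liu. Taming preconditioner drift: Unlocking the potential of preconditioned optimizers for federated learning on non-IID data. arXiv:2602.19271, 2026.

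X. Mao, K. Yuan, Y. Hu, Y. Gu, A. H. Sayed, and W. Yin. Walkman: A communication-efficient random-walk algorithm for decentralized optimization. *IEEE Transactions on Signal Processing*, 2020.

A. F. Möbius. *Der barycentrische Calcul*. Leipzig, 1827.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NeurIPS*, 2011.

T. Sun, D. Li, and B. Wang. Adaptive random walk gradient descent for decentralized optimization. In *ICML*, 2022.

A. Triastcyn, M. Reisser, and C. Louizos. Decentralized learning with random walks and communication-efficient adaptive optimization. In *NeurIPS Workshop on Federated Learning*, 2022.

J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, and G. Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.

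## A PROOFS

### A.1 Linearity in the Gradient

For $R\subseteq\mathbb S\times\mathbb S$, write $R(x)=\{y:(x,y)\in R\}$. We use Kakutani's theorem: a set-valued self-map of a nonempty compact convex subset of Euclidean space has a fixed point if its graph is closed and its values are nonempty and convex.

**Lemma A.1.** *Let $R\subseteq\mathbb S\times\mathbb S$ be closed, with every $R(x)$ nonempty and $\langle x,y\rangle>0$ on $R$. Then every $y\in\mathbb S$ lies in $\mathrm{cone}\,R(x)$ for some $x\in\mathbb S$.*

*Proof.* By compactness, the inner product is at least some $c>0$ on $R$. Put $\Phi(x)=\|x\|\,\mathrm{conv}\,R(x/\|x\|)$ and $\Phi(0)=\{0\}$. This map has a closed graph. Apply Kakutani's theorem to

$$(x,g)\mapsto\Big(\operatorname*{arg\,min}_{\|x'\|\le2/c}\langle g,x'\rangle\Big)\times\big(\Phi(x)-y\big)$$

on the product of the balls of radii $2/c$ and $2/c+1$.

Suppose that a fixed point has $g\ne0$. Then $\|x\|=2/c$ and $\langle g,x\rangle<0$. But $g\in\Phi(x)-y$ gives $\langle g,x\rangle\ge c\|x\|^2-\|x\|>0$. Hence $g=0$ and $y\in\Phi(x)$. □

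**Lemma A.2.** *Let $d\ge3$, and let $u:\mathbb R^d\setminus\{0\}\to\mathbb S$ be any map with $\langle u(a),a\rangle\ge c\|a\|$, where $c>0$. Let $Z$ be the set of pairs $(v,z)\in\mathbb S\times\mathbb S$ such that, for all $a$,*

$$\langle a,v\rangle>0\ \Longrightarrow\ \langle u(a),z\rangle\ge0 .$$

*Suppose that (i) every $v\in\mathbb S$ is the first entry of a pair in $Z$, or (ii) every $z\in\mathbb S$ is the second entry of a pair in $Z$. Then $u(a)\propto Ma$ for one invertible matrix $M$.*

*Proof.* **Step 1: preliminaries.** The set $Z$ is closed. We claim that $\langle v,z\rangle>0$ on $Z$. Otherwise $a=-z+tv$ has $\langle a,v\rangle>0$ for $t>0$, while $\langle u(a),z\rangle\le-c(1-t)+t<0$ for small $t$.

Under (ii), apply Lemma A.1 to the transpose of $Z$. Every $v$ is then a nonnegative combination of vectors paired with one $z$, and so $(v,z)\in Z$. We may therefore assume (i).

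Let $R$ be the closure of $\{(a/\|a\|,u(a)):a\neq0\}$. Passing to limits and nonnegative combinations gives

$$z\in Z(v),\quad y\in\mathrm{cone}\,R(a),\quad\langle a,v\rangle>0\quad\Longrightarrow\quad\langle y,z\rangle\ge0. \tag{4}$$

By Lemma A.1, for each $y\in\mathbb S$ we can choose $A(y)\in\mathbb S$ with $y\in\mathrm{cone}\,R(A(y))$. The coefficients of such a combination sum to at least one, so $\langle A(y),y\rangle\ge c$.

**Step 2: most directions are regular.** Call $v$ *regular* if $z'=-z$ for all $z\in Z(v)$ and $z'\in Z(-v)$. In that case $Z(v)$ is a single point $z(v)$. Fix $a\in\mathbb S$. We show that regular directions are dense in $\mathbb S\cap a^\perp$.

Let $v$ be irregular, with witnesses $z$ and $z'$. Consider the relatively open set

$$W=\{y\in\mathbb S:\langle y,z\rangle<0,\ \langle y,z'\rangle<0\}.$$

It contains $y_1=-(z+z')/\|z+z'\|$. Applying (4) to $v$ and to $-v$ shows that $A(y)\perp v$ for all $y\in W$.

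Since $d\ge3$, there is a unit vector $y_0$ orthogonal to $z$ and $z'$. The half-circle $y_0\cos t+y_1\sin t$, $0\le t\le\pi$, lies in the closure of $W$. Its endpoints are opposite, so it meets $a^\perp$. Hence $|\langle y,a\rangle|<c$ on a nonempty open part of $W$, and there $A(y)\ne\pm a$.

Fix a countable dense set $Y\subset\mathbb S$. We have shown that every irregular $v$ is orthogonal to $A(y)$ for some $y\in Y$ with $A(y)\ne\pm a$. Within $a^\perp$, the irregular directions thus lie in countably many proper subspaces. This proves density.

**Step 3: continuity.** Let $v\perp a$ be regular and let $y\in R(a)$. Approach $v$ by unit vectors $v_k$ with $\langle a,v_k\rangle>0$. Since $Z$ is closed, any choice of $z_k\in Z(v_k)$ converges to $z(v)$. By (4), $\langle y,z(v)\rangle\ge0$. The same argument at $-v$ gives the reverse inequality.

So $R(a)$ is orthogonal to the span $E$ of these vectors $z(v)$. If $\dim E\le d-2$, take a unit vector $v_0\in a^\perp\cap E^\perp$. By Step 2 and compactness, some $z\in Z(v_0)$ lies in $E$. This contradicts $\langle v_0,z\rangle>0$.

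Thus $R(a)$ lies on a line. Since $\langle a,y\rangle>0$ on $R$, it is a single point $f(a)$. The map $f:\mathbb S\to\mathbb S$ has a closed graph, so it is continuous. It is onto by Lemma A.1.

**Step 4: linear dependence is preserved.** By continuity, $\langle a,v\rangle\ge0$ implies $\langle f(a),z\rangle\ge0$ for $z\in Z(v)$. The image of $f$ would therefore miss the set $W$ of any irregular $v$. Since $f$ is onto, every $v$ is regular, and $f$ maps $\mathbb S\cap v^\perp$ into $z(v)^\perp$.

Suppose that $f(a_1),\dots,f(a_k)$ are independent. By surjectivity, extend them to a basis $f(a_1),\dots,f(a_d)$. The vectors $a_1,\dots,a_d$ cannot lie in a hyperplane, so they are independent. Thus $f$ sends dependent tuples to dependent tuples. In particular, it acts on lines through the origin.

**Step 5: a Möbius net.** A *frame* is a set of $d+1$ lines, any $d$ of which are independent. Choose preimages under $f$ of the lines of a frame. By Step 4 they also form a frame, so some invertible $M$ agrees with $f$ on them. Let $g=M^{-1}f$, acting on lines. In suitable coordinates, $g$ fixes the lines of $e_1,\dots,e_d$ and $\mathbf 1=\sum_je_j$.

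Since $g$ preserves dependence, it maps any subspace spanned by fixed lines into itself. If two such subspaces meet in a line, that line is fixed. Let $\mathcal N$ be the smallest set of lines that contains the frame and is closed under this operation. For distinct $i,j,k$, it contains the lines of

$$\begin{aligned}
\mathbf 1-e_j&\in\mathrm{span}(\mathbf 1,e_j)\cap\mathrm{span}(e_l:l\ne j),\\
e_i+e_j&\in\mathrm{span}(e_i,e_j)\cap\mathrm{span}(\mathbf 1,\ e_l:l\ne i,j),\\
e_i-e_j&\in\mathrm{span}(e_i,e_j)\cap\mathrm{span}(e_i+e_k,\ e_j+e_k),\\
\mathbf 1+e_j&\in\mathrm{span}(\mathbf 1,e_j)\cap\mathrm{span}(\mathbf 1-e_i,\ e_i+e_j).
\end{aligned}$$

Each shear $I\pm e_je_i^\top$ therefore sends the frame into $\mathcal N$. By minimality, it sends $\mathcal N$ into itself. Euclid's algorithm now shows that $\mathcal N$ contains every line spanned by an integer vector.

By continuity, $g$ fixes all lines, so $f(a)=\pm Ma/\|Ma\|$. The sign is constant because $\mathbb S$ is connected, and we absorb it into $M$. □

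### A.2 Traps

Let $\Gamma\subset\Omega$ be a point or a closed $C^1$ curve with nonzero velocity. A *normal pair* $(x,\nu)$ consists of $x\in\Gamma$ and a unit vector $\nu$ orthogonal to the velocity at $x$. If $\Gamma$ is a point, every unit vector is allowed.

**Lemma A.3.** *Let $p\in\Omega$. Suppose that for every normal pair $(x,\nu)$, some $a$ satisfies*

$$\langle a,p-x\rangle>0\quad\text{and}\quad\langle u(x,a),\nu\rangle<0.$$

*Then Theorem 3.4(b) holds, including the claim about $B$.*

*Proof.* Give such an $a$ the threshold $b=\langle a,(p+x)/2\rangle$. Its loss is positive at $x$ and vanishes near $p$.

The normal pairs form a compact set. We can therefore choose finitely many of these clients, say $n$, and constants $c,r>0$ with the following property. For each normal pair $(x,\nu)$, some client $i$ satisfies

$$\ell_i(w)\ge c,\qquad\langle u(w,a_i),\nu\rangle\le-2c\qquad\text{whenever }\|w-x\|\le r. \tag{5}$$

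Shrink $r$ so that the closed $r$-neighborhood $\mathcal C$ of $\Gamma$ lies in $\Omega$. Then $\mathcal L\ge c/n$ on $\mathcal C$.

Take $\bar s$ and $k_0$ valid for all $n$ clients, with $\varepsilon=c$. Call a step *settled* if its index exceeds $k_0$. Let $\eta$ be small enough for Assumptions 3.1 and 3.2, and such that

$$\eta\bar s\le cr/2,\qquad n(k_0+1)\eta\bar s\le r/2 .$$

Suppose that $w$ is at distance $q\in[r/2,r]$ from $\Gamma$. Let $x$ be a nearest point and put $\nu=(w-x)/q$. Then $(x,\nu)$ is a normal pair. A *correction* is a visit to the client given by (5). If its step is settled and has length $h$, the new model satisfies

$$\|w'-x\|^2\le q^2-2chq+h^2\le(q-ch/2)^2. \tag{6}$$

Start on $\Gamma$ and alternate two phases. First visit every client once. Then make corrections until the distance to $\Gamma$ is at most $r/2$.

In each repetition, only the first $n$ visits and at most $nk_0$ unsettled corrections can increase the distance. So the model stays in $\mathcal C$.

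Each correction phase ends. Otherwise some client would take all its remaining steps, infinitely many, in that phase. Their total length is infinite, which contradicts (6). The schedule is therefore fair.

If all $\underline s_k\ge\underline s>0$, a correction phase has at most $nk_0+1+2n(k_0+1)\bar s/(c\underline s)$ visits. This bound does not depend on $\eta$. □

**Lemma A.4.** *Let $\omega$ be a $C^1$ one-form on $\Omega$ with $\omega\wedge d\omega\ne0$ at some point. Then there is a closed $C^1$ curve $\gamma$ in $\Omega$ with $\omega(\dot\gamma)>0$ everywhere.*

*Proof.* At that point, choose $X_1,X_2\in\ker\omega$ with $q=d\omega(X_1,X_2)>0$, and $X_3$ with $\omega(X_3)=1$. Use coordinates $(x,y,z)$ on the affine slice spanned by these vectors. Near the origin, $\omega$ restricts to a positive multiple of $dz+P\,dx+Q\,dy$. At the origin, $P=Q=0$ and $\partial_xQ-\partial_yP=q$.

Let $(x,y)=r(\cos t,\sin t)$. For $\kappa\in[q/4,q]$, solve

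$$\dot z=\kappa r^2-P\dot x-Q\dot y,\qquad z(0)=0 .$$

Since $|P|+|Q|=O(r+|z|)$, Grönwall's inequality gives $z=O(r^2)$ on $[0,2\pi]$. Replacing $z$ by zero in $P$ and $Q$ changes the integral by $O(r^3)$. Green's theorem then gives

$$z(2\pi)=\pi r^2\big(2\kappa-q+o(1)\big).$$

For small $r$, this is negative at $\kappa=q/4$ and positive at $\kappa=q$. An intermediate $\kappa$ closes the curve. Along it, $\omega(\dot\gamma)$ is a positive multiple of $\kappa r^2$. □

### A.3 Proof of Theorem 3.4

We first assume that (b) fails and derive (a).

**Linearity.** Fix $w$ and $v\in\mathbb S$, and take $p=w+tv\in\Omega$ with $t>0$. The hypothesis of Lemma A.3 must fail for $\Gamma=\{w\}$. So some unit vector $\nu$ has $\langle u(w,a),\nu\rangle\ge0$ whenever $\langle a,v\rangle>0$. This is condition (i) of Lemma A.2. Hence $u(w,a)\propto M(w)a$ with $M(w)$ invertible.

Scale $M(w)$ so that $M(w)\mathbf 1=u(w,\mathbf 1)$. If $U(w)$ has columns $u(w,e_j)$, then

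$$M=U\,\mathrm{diag}\big(U^{-1}u(\cdot,\mathbf 1)\big).$$

Thus $M$ and $G=M^{-1}$ are $C^2$.

**Integrability.** Define the one-forms

$$\theta_i=\sum_jG_{ij}\,dw_j,\qquad\omega_p=\sum_i(p_i-w_i)\,\theta_i\quad(p\in\Omega).$$

The $\theta_i$ form a basis at each point.

Suppose that a closed curve has $\omega_p(\dot\gamma)>0$. For a normal pair $(x,\nu)$, put $a=G(x)(\dot\gamma-t\nu)$ with $t>0$ small. Then $\langle a,p-x\rangle=\omega_p(\dot\gamma-t\nu)>0$. Also $u(x,a)\propto\dot\gamma-t\nu$ has a negative inner product with $\nu$. Lemma A.3 would then give (b).

So no such curve exists, and Lemma A.4 yields $\omega_p\wedge d\omega_p=0$ for all $p\in\Omega$. With $v=p-w$ and $\sigma=\sum_{i,j}G_{ij}\,dw_i\wedge dw_j$, this reads

$$\sum_{i,j}v_iv_j\,\theta_i\wedge d\theta_j-\sum_iv_i\,\theta_i\wedge\sigma=0 .$$

At a fixed $w$, this polynomial in $v$ vanishes on an open set. Therefore

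$$\theta_i\wedge\sigma=0,\qquad\theta_i\wedge d\theta_j+\theta_j\wedge d\theta_i=0\qquad\text{for all }i,j. \tag{7}$$

**The mirror map.** When $d\ge3$, a two-form whose wedge product with every $\theta_i$ vanishes is zero. So $\sigma=0$, which means that $G$ is symmetric. It is positive definite by Assumption 3.3.

Taking $i=j$ in (7) gives $d\theta_i=\alpha_i\wedge\theta_i$, where $\alpha_i=\sum_{k\ne i}\alpha_{ik}\theta_k$ has $C^1$ coefficients. For $i\ne j$, equation (7) becomes

$$(\alpha_i-\alpha_j)\wedge\theta_i\wedge\theta_j=0 .$$

Thus $\alpha_{ik}$ has the same value $\beta_k$ for all $i\ne k$. The single form $\alpha=\sum_k\beta_k\theta_k$ satisfies $d\theta_i=\alpha\wedge\theta_i$ for every $i$.

Differentiating gives $d\alpha\wedge\theta_i=0$ for every $i$, so $d\alpha=0$. Since $\Omega$ is convex, $\alpha=dh$ for some function $h$. Each form $e^{-h}\theta_i$ is then closed, so $e^{-h}G$ is the Jacobian of a vector field. This Jacobian is symmetric, so the field is a gradient $\nabla\psi$. We obtain $\nabla^2\psi=e^{-h}G\succ0$, which proves (a).

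**Convergence in case (a).** Let $p$ separate the family, and put

$$V(w)=\psi(p)-\psi(w)-\langle\nabla\psi(w),p-w\rangle\ge0 .$$

Then $\nabla V(w)=-\nabla^2\psi(w)(p-w)$. There is $c>0$ such that, at every active visit with $w\in\mathcal C$,

$$\langle\nabla V(w),u(w,a_i)\rangle=-\frac{\langle a_i,p-w\rangle}{\|\nabla^2\psi(w)^{-1}a_i\|}\le-\frac{\langle a_i,p\rangle-b_i}{\|\nabla^2\psi(w)^{-1}a_i\|}\le-3c .$$

The gradient $\nabla V$ is bounded and uniformly continuous near $\mathcal C$. Choose $\varepsilon$ small in Assumption 3.2, and then $\eta$ small. Every settled step of length $h$ then lowers $V$ by at least $ch$. The unsettled steps raise it by $O(\eta)$ in total.

The total path length is therefore finite. By Assumption 3.1, each client has only finitely many active visits. By fairness, the final model has zero loss. In particular, (a) excludes (b).

If $\psi$ is strongly convex on $\mathbb R^d$, the set $\mathcal C=\{V\le V(w_0)+1\}$ is compact. For small $\eta$, the same estimates show by induction that the run never leaves it. □

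### A.4 Proofs of the Remaining Results

*Proof of Theorem 3.5.* Condition (ii) of Lemma A.2 fails for some $z$. This means that the set $\{a:\langle u(a),z\rangle<0\}$ lies in no closed half-space through the origin. Its conic hull is therefore $\mathbb R^d$.

A conic representation of $z$ with the fewest terms gives linearly independent vectors $a_1,\dots,a_n$ such that

$$z=\sum_i\mu_ia_i,\qquad\mu_i>0,\qquad\langle u(a_i),z\rangle<0 .$$

By independence, $n\le d$ and the family with $b_i=1$ is separable.

There are $k_0$ and $c>0$ with $\langle z,U_k(a_i)\rangle\le-c\|U_k(a_i)\|$ for all $i$ and $k>k_0$. For small $\eta$, the earlier steps have total length at most $\frac12\sum_i\mu_i$. Let $\Lambda_t$ be the total length of the later steps up to hop $t$. Then

$$\sum_i\mu_i\ell_i(w_t)\ge\sum_i\mu_i-\langle z,w_t\rangle\ge\frac12\sum_i\mu_i+c\Lambda_t .$$

If $\Lambda_t$ were bounded, $w_t$ would converge to a point where some client has positive loss. That client would be active at all its late visits, so its steps would have infinite total length. Hence $\Lambda_t\to\infty$ and $\mathcal L(w_t)\to\infty$. □

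*Proof of Corollary 3.6.* Put $q=\nabla^2\psi(w)(p-w)$. By (2), the responses at $w$ of vectors $a$ with $\langle a,p-w\rangle>0$ fill the open hemisphere $\{y\in\mathbb S:\langle y,q\rangle>0\}$.

For each unit vector $\nu\ne q/\|q\|$, one of these responses has a negative inner product with $\nu$. For $\nu=q/\|q\|$, the response of the additional client does, by (3). The proof of Lemma A.3 now applies with $\Gamma=\{w\}$ and this client included.

For the last claim, suppose that $g=\nabla^2\psi(w)u_\ell(w)$ lies outside $\mathrm{cone}\{a_1,\dots,a_m\}$. Farkas' lemma gives $x$ with $\langle a_j,x\rangle\ge0$ for all $j$ and $\langle g,x\rangle<0$. If $\ell(p_0)=0$, then $p=p_0+tx$ has zero loss and satisfies (3) for large $t$. □

*Proof of Proposition 4.1.* The perturbed gradient of client $i$ is $-sa_i$, where

$$s=\big(1+\exp(\langle a_i,w\rangle-\rho\|a_i\|)\big)^{-1}.$$

Let $S$ be the client's running sum of $s^2$, including the current step. A step of client 1 is $\eta s\,(x,-y,-y)$, with

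$$x=\frac5{\sqrt{25S+\delta}},\qquad y=\frac1{\sqrt{S+\delta}} .$$

The other clients are symmetric.

The vector $(x,-y,-y)$ has inner product $-x-4y<0$ with both $a_2$ and $a_3$. Each client therefore has a nonpositive margin at its first step. So $s\ge1/2$ at that step, and $S\ge1/4\ge\delta$ from then on.

It follows that $x,y\le S^{-1/2}$ and $y\ge(2S)^{-1/2}$. Every step $\Delta$ thus satisfies

$$\langle\mathbf 1,\Delta\rangle\le-\frac{\sqrt2-1}{\sqrt3}\,\|\Delta\|. \tag{8}$$

The mean of the $a_i$ is $\mathbf 1$, so by (8) some margin is nonpositive at every iterate. Since $\langle a_i,\mathbf 1\rangle=3$, we get $\langle-\nabla\mathcal L,\mathbf 1\rangle\ge1/2$, and hence $\|\nabla\mathcal L\|^2\ge1/12$.

If the path had finite length, $s$ would be bounded below. A client's $k$-th step would then have length of order $k^{-1/2}$, which is a contradiction. By (8), $\mathcal L(w_t)\ge-\langle\mathbf 1,w_t\rangle\to\infty$. □

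*Proof of Proposition 4.2.* Let $p$ be the center of the ball. At a step that is not skipped, let $x$ be the perturbed point and $g=\nabla\ell_i(x)$. Convexity gives $\ell_i(x)\ge\ell_i(w)>0$, so $g\ne0$. Comparing $x$ with $p+rg/\|g\|$ gives

$$\langle g,x-p\rangle\ge r\|g\|+\ell_i(x). \tag{9}$$

Hence $\langle g,w-p\rangle\ge(r-\rho)\|g\|\ge\eta\|g\|$.

The step has direction $-g$ and length $h\le\eta$, so it lowers $\|w-p\|^2$ by at least $\eta h$. The path therefore has finite length and converges.

Suppose that $\ell_i$ is positive at the limit. Then the late gradients of client $i$ are bounded above, and bounded away from zero by (9). Its $k$-th step has length of order $k^{-1/2}$, which contradicts finite length. □

## B FUTURE DIRECTIONS

Our results do not cover randomized optimizers, optimizers whose direction never settles, or methods whose limiting direction depends on the loss value or on previously received models. The last group could infer something about the other clients from the model's motion. We do not know whether this allows a common preconditioner to be learned.

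When the response depends on the model, Theorem 3.4(b) uses a tailored schedule. We do not claim failure along a fixed random walk in that case, and the characterization for fixed walks remains open. A quantitative form of Lemma A.2 would also be useful, since it would say how far from linear a response can be when the margin is bounded below.
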